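\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\W}{\mathsf W}
\newcommand{\F}{\mathcal F}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\lettersection}[1]{\par\addvspace{0.35\baselineskip}\noindent\textbf{\textit{#1.---}}\ignorespaces}
\newtheorem{theorem}{Theorem}
\newtheorem{smlemma}{Lemma}[section]
\newenvironment{smproof}{\par\noindent\textit{Proof.}\ \ignorespaces}{\unskip\nobreak\hfill\(\square\)\par\medskip}

\begin{document}

\title{Exact Classical Dimension of Quantum Reservoirs with Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many classical variables are needed to replace a quantum
reservoir. The reservoir may be any finite-dimensional system, driven in its
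stationary regime by independent, identically distributed inputs and read out
linearly from $S$ shots of a measurement chosen for each task. The least number
of noiseless features whose linear readout comes within a factor $1+\delta$ of
the quantum mean squared error on every task is exactly the number of
eigenvalues of a normalized reservoir kernel above $\delta/(S+\delta)$. This
minimum is always attained by a time-invariant classical recursion. We assume no
random dynamics, no large-size limit, and no bound on the memory time. At fixed
$S/\delta$, a bound on the kernel, or on the information that one measurement
can extract, bounds the dimension independently of the number of qubits. In the
standard qubit-reset protocol it suffices that a one-step out-of-time-ordered
correlator stays uniformly below $1/3$. For that protocol with a fixed nonbinary
input law, every $N$-qubit reservoir has dimension $N^{O(\log(2+S/\delta))}$, and
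we find the asymptotically sharp exponent. With chosen-input access to the
device, a larger classical model of a bounded observable can be learned in time
polynomial in the dimension and the history length. For correlated inputs, a
bounded kernel no longer suffices.
\end{abstract}
\maketitle

\lettersection{Introduction}In quantum reservoir computing (QRC), a fixed driven
system supplies features to a trained linear readout~\cite{Fujii}. The hope is
that its exponentially large operator space yields temporal features that no
small classical system can supply. Wang recently showed that a reservoir
scrambled by a Haar-random unitary has a very simple
description~\cite{Wang}. At fixed history length and large dimension, its kernel
obeys a scalar recurrence and is bounded by $2$. That derivation rests on
asymptotic freeness. It leaves open which other reservoirs admit a small
classical recursion, and what property decides the matter.

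The known descriptions of general reservoirs are large. A $D$-dimensional
reservoir is exactly a state-affine system with $D^2-1$
variables~\cite{MPO}, from which unreachable and unobservable directions can be
removed~\cite{GO}. A window of recent inputs can replace it only if the past
fades~\cite{Baumann}, and low-degree expansions on a window of length $L$ use
$L^{O(\log(1/\epsilon))}$ terms at accuracy $\epsilon$~\cite{HCP,Chen}. Error
bounds for balanced truncation of state-affine dynamics involve all the
neglected singular values~\cite{BH,Redmann}. A separate line of work counts the
functions that a reservoir can represent~\cite{Dambre} or resolve under shot
noise~\cite{Hu,Kim}, and computes such counts from the dynamics~\cite{JMH}. A
small count does not obviously help a classical competitor, since the few
resolvable functions might be hard to compute.

Here we prove that, for independent and identically distributed (iid) inputs and
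linear readout of the best measurement, the count is the classical cost. Every
finite-dimensional reservoir is matched on all tasks by a recursion with one
variable per resolvable eigentask, and no smaller set of features matches it. We
then bound this number through the size of the kernel, through the stored
information, and, for the standard protocol with nonbinary inputs, through the
number of qubits alone. The last bound covers the Ising and Sachdev--Ye--Kitaev
(SYK) reservoirs of Ref.~\cite{Wang} at all couplings. Finally, we show how to
learn a classical model from chosen-input queries. All proofs are in the
Supplemental Material.

\lettersection{Model and normalized kernel}The inputs $u_t$ are iid with law
$\mu$. They select channels on a system of finite dimension $D$,
\begin{equation}
 \rho_t=\Psi_{u_t}(\rho_{t-1}),
\end{equation}
where $u\mapsto\Psi_u$ is any measurable family. The \emph{standard protocol} on
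$N$ qubits has $D=2^{N-1}$, $u\in[0,1]$, and
\begin{equation}
 \Psi_u(\rho)=\Tr_{\rm in}[U(\sigma(u)\otimes\rho)U^\dagger].
 \label{eq:standard}
\end{equation}
Here $U$ is any unitary and $\sigma(u)$ projects onto
$\sqrt{1-u}|0\rangle+\sqrt u|1\rangle$. Let $\mathcal P\subset L^2(\mu)$ be a
finite-dimensional real space containing the constants and the matrix elements
of $\Psi_u$ in a Hermitian basis. For Eq.~\eqref{eq:standard} we take the span
of $1$, $z=2u-1$, and $h=\sqrt{1-z^2}$.

Fix a state $\bar\rho$ with $\E\Psi_u(\bar\rho)=\bar\rho$. Starting from
$\bar\rho$ in the remote past defines a stationary state $\rho(\bu)$ for almost
every history $\bu=(u_0,u_{-1},\ldots)$. It is the echo state whenever the
reservoir has one. We restrict the system to the support of $\bar\rho$. The
kernel of Ref.~\cite{Wang} and its largest value are
\begin{align}
 k(\bu,\bu')&=D\Tr[\rho(\bu)\rho(\bu')]-1,\nonumber\\
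 k_{\max}&=\operatorname*{ess\,sup}_{\bu}\,k(\bu,\bu).
\end{align}

An observable $O$ has the response $f_O(\bu)=\Tr[O\rho(\bu)]$. A \emph{task} is
any square-integrable function $y(\bu)$. The least mean squared error of a linear
readout of $S$ shots is
\begin{equation}
 \mathcal E_S(y)=\inf_O\Big\{\E|y-f_O|^2+\frac1S\,\E\Var_{\rho(\bu)}(O)\Big\}.
 \label{eq:quantum-error}
\end{equation}
This favors the quantum device, which may use any measurement, a different one
for each task, and perfectly trained weights.

Complete the identity to a basis of observables by Hermitian $O_\alpha$ with
$\Tr\bar\rho O_\alpha=0$ and
$\operatorname{Re}\Tr\bar\rho O_\alpha O_\beta=\delta_{\alpha\beta}$, and put
\begin{equation}
 v_\alpha(\bu)=\Tr[O_\alpha\rho(\bu)],\qquad \Sigma=\E\,vv^{\T}.
\end{equation}
We call $v(\bu)\cdot v(\bu')$ the \emph{normalized kernel}. It equals $k$ when
$\bar\rho=I/D$. Its nonzero eigenvalues are those of $\Sigma$, which we denote by
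$1\ge\lambda_1\ge\lambda_2\ge\cdots$. Its eigenfunctions are the eigentasks of
Ref.~\cite{Hu}, with the measurement optimized. Define
\begin{equation}
 r(\lambda)=\#\{j:\lambda_j>\lambda\},\qquad 0<\lambda<1.
\end{equation}

\lettersection{Optimal classical recursion}A \emph{recursion of dimension $r$} is
a state-affine system
\begin{equation}
 x_t=A(u_t)x_{t-1}+c(u_t),\qquad x_t\in\mathbb R^r,
 \label{eq:recursion}
\end{equation}
whose coefficients have entries in $\mathcal P$. For any features $x(\bu)$, let
$\mathcal E_x(y)$ be the least mean squared error of an affine readout of $x$.

\begin{theorem}[Exact classical dimension]\label{thm:main}
Consider any finite-dimensional reservoir with iid inputs, and let
$0<\lambda<1$.

(i) There is a recursion of dimension $r(\lambda)$ that forgets its initial
condition exponentially in mean square and has the following property. For every
observable $O$, some affine readout $\hat f_O$ of its stationary state $x$ obeys
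\begin{equation}
 \E|f_O-\hat f_O|^2\le\frac{\lambda}{1-\lambda}\,\E\Var_{\rho(\bu)}(O).
 \label{eq:observable}
\end{equation}

(ii) If $\lambda=\delta/(S+\delta)$ with $S\ge1$ and $\delta>0$, this recursion
satisfies
\begin{equation}
 \boxed{\mathcal E_x(y)\le(1+\delta)\,\mathcal E_S(y)\quad\text{for every task }y.}
 \label{eq:match}
\end{equation}
No collection of fewer than $r(\lambda)$ square-integrable features satisfies
Eq.~\eqref{eq:match}, however they are computed.
\end{theorem}

The mechanism is a comparison between signal and noise. The quantum features
obey $v_t=B(u_t)v_{t-1}+b(u_t)$, so one step maps a covariance matrix $Y$ to
\begin{equation}
 \F(Y)=\E[B(u)YB(u)^{\T}+b(u)b(u)^{\T}].
 \label{eq:F}
\end{equation}
Stationarity gives $\F(\Sigma)=\Sigma$. A channel cannot remove measurement
noise, and this gives $\F(I)\preceq I$. Consequently the excess of signal over
noise, $H=(\Sigma-\lambda I)/(1-\lambda)$, satisfies $H\preceq\F(H)$.

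Projecting onto the leading eigenvectors of $\Sigma$ would commit a new error at
every step, and these errors can add up over the memory time. We instead find a
matrix $Y\succeq0$ of rank at most $r(\lambda)$ with
\begin{equation}
 H\preceq Y\preceq\F(Y).
 \label{eq:sandwich}
\end{equation}
The left inequality says that $Y$ holds all the signal above the noise. The right
inequality says that $Y$ can be regenerated from itself and one new input. A
factorization of $Y$ then gives $A$ and $c$ in closed form.

Three remarks place the theorem in context.

\noindent\textit{A converse to the capacity bound.} Dambre \emph{et al.} showed
that the total capacity of a system is at most its number of state
variables~\cite{Dambre}. The $j$th unit-variance eigentask has capacity
$1-\mathcal E_S=S\lambda_j/[1+(S-1)\lambda_j]$. With $\delta=1$,
Theorem~\ref{thm:main} therefore says that one classical variable per eigentask
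of capacity above $1/2$ reproduces all quantum errors within a factor of two.

\noindent\textit{Exact expectation values.} Part (i) does not refer to shots. A
single recursion of dimension $r(\epsilon^2/(1+\epsilon^2))$ reproduces the exact
response of every observable with $\|O\|\le1$ to root-mean-square error
$\epsilon$.

\noindent\textit{Relation to Hankel approximation.} An error set by the first
neglected eigenvalue is the hallmark of Adamyan--Arov--Krein theory~\cite{AAK}.
The idea of combining a count of positive eigenvalues with a fixed-point theorem
is due to Treil and Volberg~\cite{TV}. Popescu extended it to noncommuting
shifts~\cite{Popescu}, and Ref.~\cite{Lacroce} discusses its use for weighted
automata. Equation~\eqref{eq:sandwich} is a finite-dimensional form of that idea.
The new point is that shot noise supplies the required contraction for every
quantum reservoir.

\lettersection{Size of the recursion}Let $\chi$ be the largest mutual
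information, in bits, between a history $\bu$ and the outcome of one measurement
of $\rho(\bu)$. The supremum runs over measurements and over laws of $\bu$ that
have a density with respect to the iid law.

\begin{theorem}[Bounds on the dimension]\label{thm:size}
Every finite-dimensional reservoir with iid inputs satisfies
\begin{align}
 r(\lambda)&\le k_{\max}\,\lambda^{-2},\label{eq:kernel-bound}\\
 r(\lambda)&\le4\lambda^{-2}\,4^{(\chi+1)/\lambda}.\label{eq:info-bound}
\end{align}
Consider also the standard protocol, with $\mu$ neither a point mass nor
supported on $\{0,1\}$. There are constants $\beta\in(0,1)$, $M$, and $\ell$,
depending only on $\mu$, such that for every $N$ and every $U$,
\begin{equation}
 r(\lambda)\le8\lambda^{-3}(MN)^d,\qquad
 d=\left\lfloor\frac{\ln(2/\lambda)}{\ln(1/\beta)}\right\rfloor.
 \label{eq:universal}
\end{equation}
Conversely, a shift register has $r(\lambda)\ge\binom{N-1}{j}$ for every $j\ge1$
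with $\beta^je^{-\ell\sqrt j}>\lambda$.
\end{theorem}

The memory--injection tradeoff of Ref.~\cite{Wang} bounds the Haar-limit kernel
by $2$. Equation~\eqref{eq:kernel-bound} shows that boundedness alone forces a
small recursion, without memory orthogonality or freeness. For example, let each
step apply an arbitrary input-dependent unitary and, with probability $\gamma>0$,
restart from one pure qubit in a maximally mixed register. Then $k_{\max}\le1$.
The dimension is at most $\lambda^{-2}$, however complex the unitaries and
however long the memory time $1/\gamma$.

In the standard protocol, a single out-of-time-ordered correlator (OTOC) controls
the kernel. Put $Q_t=2D\,\sigma(u_t)\otimes\rho_{t-1}-I$, let $P$ run over the
three Pauli operators of the input qubit, and define
\begin{equation}
 F_t=\frac13\sum_P\frac{\Tr[Q_t\,U^\dagger PU\,Q_t\,U^\dagger PU]}{\Tr Q_t^2}.
\end{equation}
The Pauli twirl used in Refs.~\cite{Fan,Wang} shows that the diagonal kernel
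$k_t=D\Tr\rho_t^2-1$ obeys
\begin{equation}
 k_t=\frac{1+3F_t}{4}\,(1+2k_{t-1}).
 \label{eq:otoc}
\end{equation}
If $F_t\le F<1/3$ almost surely in the stationary regime, then
\begin{equation}
 r(\lambda)\le\frac{1+3F}{2-6F}\,\lambda^{-2}.
 \label{eq:otoc-bound}
\end{equation}
This much scrambling makes the classical dimension independent of system size.

Equation~\eqref{eq:universal} needs no assumption on the dynamics. At fixed
$\lambda$, the largest dimension over all $U$ grows polynomially in $N$. By the
two bounds together, its degree is
\begin{equation}
 [1+o(1)]\,\frac{\ln(1/\lambda)}{\ln(1/\beta)}\qquad(\lambda\to0).
\end{equation}
For uniform inputs, $\beta=1/(3\sqrt{1-\pi^2/16})\approx0.54$ and $M<16$. With
polynomially many shots and fixed $\delta$, the classical dimension is thus at
most quasipolynomial in $N$. Uniform binary inputs behave differently, since a
shift register then has $2^{N-1}-1$ eigenvalues equal to one. For few qubits,
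Eq.~\eqref{eq:universal} is weaker than the trivial bound $D^2-1$, whereas
Theorem~\ref{thm:main} remains exact.

\lettersection{Learning costs}Theorem~\ref{thm:main} is an existence statement.
It also allows a classical surrogate~\cite{Schreiber} to be learned without
knowing the dynamics. A \emph{query} starts the device in $\bar\rho$, applies
chosen inputs $u_1,\ldots,u_L$, and measures a fixed observable with $\|O\|\le1$.
Let $f_L(u_1,\ldots,u_L)$ be the mean outcome. We assume that we can sample from
$\mu$ and evaluate an orthonormal basis of $\mathcal P$, and we write
$p=\dim\mathcal P$.

\begin{theorem}[Learning from queries]\label{thm:learn}
Let $0<\epsilon,\zeta<1$, and suppose that an integer
$r\ge r(\epsilon^2/(1+\epsilon^2))$ is given. An algorithm using a number of
queries and arithmetic operations polynomial in $r$, $L$, $p$, $1/\epsilon$, and
$1/\zeta$ outputs a time-dependent linear recursion of dimension at most
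$3(r+1)L/\epsilon^2$. With probability at least $1-\zeta$, its output $\hat f$
satisfies $(\E|\hat f-f_L|^2)^{1/2}\le3\epsilon$ under iid inputs.
\end{theorem}

The algorithm sweeps through time and keeps the heavy directions at each step, in
the manner of Refs.~\cite{KM,Bakshi}. Its cost is polynomial whenever $k_{\max}$
is, and the Hilbert-space dimension does not enter. For the standard protocol
under the hypothesis of Eq.~\eqref{eq:universal}, the cost at fixed confidence is
$\mathrm{poly}(L)\,N^{O(\log(2/\epsilon))}$.

\lettersection{Discussion}For iid inputs and linear readout, the normalized
kernel spectrum decides whether a quantum reservoir can be replaced by a small
classical one. A superpolynomial advantage in size exists exactly when
$r(\delta/(S+\delta))$ is superpolynomial. The complexity of the dynamics matters
only through this count.

The result has limits. Independence cannot simply be dropped: we give a reservoir
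with $k_{\max}\le1$ for which correlated inputs require a recursion of dimension
exponential in the number of qubits. A device confined to one fixed measurement
still obeys our upper bounds, but may be matched by fewer variables. Observables
of very large variance, read with unlimited precision, are not controlled. We do
not compute the optimal recursion efficiently, and we have not proved the
criterion $F<1/3$ for any Hamiltonian. Proving it for chaotic spin chains or the
SYK model would make their classical dimension independent of size.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

Section~\ref{s:noise} sets up the stationary state, and Sec.~\ref{s:main} proves
Theorem~\ref{thm:main}. Sections~\ref{s:size} and~\ref{s:learn} prove
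Theorems~\ref{thm:size} and~\ref{thm:learn}. Section~\ref{s:correlated} treats
correlated inputs. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
refer to $L^2$ of the iid law. The Frobenius norm is $\|\cdot\|_{\rm F}$, and
$\preceq$ is the positive-semidefinite order.

\section{Stationary state and readout noise}\label{s:noise}

Since $\E\Psi_u(\bar\rho)=\bar\rho$, the states
$\rho^{(m)}=\Psi_{u_0}\cdots\Psi_{u_{1-m}}(\bar\rho)$ form a bounded martingale.
They converge almost surely and in $L^2$ to a state $\rho(\bu)$, which obeys the
update rule and satisfies
\begin{equation}
 \E\rho=\bar\rho,\qquad \rho^{(m)}=\E[\rho\mid u_{1-m},\ldots,u_0].
\end{equation}
Almost surely, $\rho(\bu)$ and $\Psi_u(\bar\rho)$ are supported on the support of
$\bar\rho$, so almost every $\Psi_u$ preserves that subspace. Compressing an
observable to it keeps the response and cannot increase the variance or the norm.
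We work on this subspace, where $\bar\rho$ is invertible, and keep $D$ for the
original dimension.

A linear readout measures $S$ independent copies, possibly with different
generalized measurements, and adds real functions of the individual outcomes. The
$i$th term has mean $f_{O^{(i)}}$ for some observable $O^{(i)}$, and variance at
least $\Var_\rho(O^{(i)})$. With $O=\sum_iO^{(i)}$, the Cauchy--Schwarz
inequality gives $\sum_i\Var_\rho(O^{(i)})\ge\Var_\rho(O)/S$. Measuring $O/S$ on
each copy attains equality. This justifies Eq.~\eqref{eq:quantum-error}.

For $O=o_0I+\sum_\alpha o_\alpha O_\alpha$, the normalization of the $O_\alpha$
gives
\begin{equation}
 f_O=o_0+o\cdot v,\qquad \Tr\bar\rho O^2=o_0^2+|o|^2,\qquad
 \E\Var_{\rho(\bu)}(O)=o^{\T}(I-\Sigma)o.
 \label{s:variance}
\end{equation}
In particular $0\preceq\Sigma\preceq I$. Expand
$\Psi_u^*(O_\alpha)=b_\alpha(u)I+\sum_\beta B_{\alpha\beta}(u)O_\beta$. Then
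$v_t=B(u_t)v_{t-1}+b(u_t)$, with $\E v=0$ and $\E b=0$. The map $\F$ in
Eq.~\eqref{eq:F} is affine and order preserving, and $\F(0)\succeq0$.

\begin{smlemma}[Signal and noise]\label{s:contraction}
\upshape $\F(\Sigma)=\Sigma$ and $\F(I)\preceq I$.
\end{smlemma}

\begin{smproof}
The first identity is the Lyapunov equation of Ref.~\cite{JMH}. It holds because
$v_{t-1}$ is centered and independent of $u_t$. For the second, take
$O=\sum_\alpha o_\alpha O_\alpha$. Equation~\eqref{s:variance} and Kadison's
inequality $\Psi_u^*(O)^2\preceq\Psi_u^*(O^2)$ give
\[
 o^{\T}\F(I)o=\E\Tr[\bar\rho\,\Psi_u^*(O)^2]
 \le\E\Tr[\Psi_u(\bar\rho)O^2]=|o|^2.
\]
\end{smproof}

\section{Construction and optimality of the recursion}\label{s:main}

Fix $\lambda$, write $r=r(\lambda)$ and $\theta=\lambda/(1-\lambda)$, and put
\begin{equation}
 H=\frac{\Sigma-\lambda I}{1-\lambda}=\Sigma-\theta(I-\Sigma).
\end{equation}
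This matrix has exactly $r$ positive eigenvalues, and $H\preceq\Sigma$. It is an
affine combination of $\Sigma$ and $I$ with a negative coefficient on $I$.
Lemma~\ref{s:contraction} therefore gives $H\preceq\F(H)$.

\subsection{A covariance of minimal rank}

\begin{smlemma}[Self-regenerating covariance]\label{s:fixed}
\upshape There is a matrix $Y$ of rank at most $r$ with
$0\preceq Y\preceq\Sigma$ and $H\preceq Y\preceq\F(Y)$.
\end{smlemma}

\begin{smproof}
For $Z\succ0$ with $Z\succeq H$, define
\[
 \mathcal R(Z)=Z^{1/2}\big(Z^{-1/2}HZ^{-1/2}\big)_+Z^{1/2},
\]
where $(\cdot)_+$ is the positive part. This is a minimal common upper bound of
$0$ and $H$; see Ref.~\cite{Stott} for such bounds. The map $\mathcal R$ is
continuous, and $\mathcal R(Z)$ has rank $r$ by Sylvester's law of inertia. The
matrix $G=Z^{-1/2}HZ^{-1/2}$ satisfies $G\preceq I$. Hence $G_+\succeq0$ and
$G\preceq G_+\preceq I$, which gives
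\begin{equation}
 \mathcal R(Z)\succeq0,\qquad H\preceq\mathcal R(Z)\preceq Z.
 \label{s:R}
\end{equation}

For $0<\eta<1$ let $\Sigma_\eta=(1-\eta)\Sigma+\eta I$. Then $\Sigma_\eta\succ0$,
$\Sigma_\eta\succeq H$, and $\F(\Sigma_\eta)\preceq\Sigma_\eta$. The set
\[
 \mathcal K_\eta=\{Y:\ Y\succeq0,\ H\preceq Y\preceq\Sigma_\eta\}
\]
is nonempty, compact, and convex. For $Y\in\mathcal K_\eta$, monotonicity gives
$\F(Y)\succeq0$ and $H\preceq\F(Y)\preceq\Sigma_\eta$. Thus
$Z(Y)=(1-\eta)\F(Y)+\eta\Sigma_\eta$ is positive definite and lies between $H$
and $\Sigma_\eta$. By Eq.~\eqref{s:R}, the continuous map
$Y\mapsto\mathcal R(Z(Y))$ sends $\mathcal K_\eta$ into itself.

Brouwer's theorem gives a fixed point $Y_\eta\in\mathcal K_\eta$. It has rank $r$
and satisfies $Y_\eta\preceq(1-\eta)\F(Y_\eta)+\eta\Sigma_\eta$. Any limit point
as $\eta\to0$ has the stated properties.
\end{smproof}

\subsection{The recursion and its error}

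Write $Y=TT^{\T}$, where $T$ has $r$ columns. With $+$ denoting the
pseudoinverse, define
\begin{equation}
 \boxed{A(u)=T^{\T}\F(Y)^+B(u)\,T,\qquad c(u)=T^{\T}\F(Y)^+b(u).}
\end{equation}
The entries lie in $\mathcal P$, and $\E c=0$. Since $TT^{\T}\preceq\F(Y)$, the
columns of $T$ lie in the range of $\F(Y)$, and $T^{\T}\F(Y)^+T\preceq I_r$.
Using $\E[BTT^{\T}B^{\T}+bb^{\T}]=\F(Y)$, we obtain
\begin{align}
 \E[AA^{\T}+cc^{\T}]&=T^{\T}\F(Y)^+T\preceq I_r,\label{s:passive}\\
 \E[BTA^{\T}+bc^{\T}]&=\F(Y)\F(Y)^+T=T.\label{s:cross}
\end{align}

Let $A^{[m]}=A(u_0)\cdots A(u_{1-m})$, and define $B^{[m]}$ likewise. Let
$x^{(m)}$ be the result of running Eq.~\eqref{eq:recursion} from zero over the
last $m$ inputs. By induction, $\E x^{(m)}=0$, and Eq.~\eqref{s:passive} gives
$\Cov(x^{(m)})\preceq I_r$ and $\E\|A^{[m]}\|_{\rm F}^2\le r$. The increments
$x^{(m+1)}-x^{(m)}=A^{[m]}c(u_{-m})$ are martingale differences. So $x^{(m)}$
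converges in $L^2$ to a stationary solution $x$, with
\begin{equation}
 \E x=0,\qquad\Cov(x)\preceq I_r,\qquad x^{(m)}=\E[x\mid u_{1-m},\ldots,u_0].
 \label{s:x}
\end{equation}

We claim that $C=\E\,vx^{\T}$ equals $T$. Stationarity gives
$C=\E[BCA^{\T}+bc^{\T}]$. Subtracting Eq.~\eqref{s:cross} and iterating,
\begin{equation}
 C-T=\E\big[B^{[m]}(C-T)A^{[m]\T}\big].
 \label{s:difference}
\end{equation}
The features of $\rho^{(m)}$ are $v^{(m)}=v-B^{[m]}v_{-m}$, and they converge to
$v$ in $L^2$. Hence $\E[B^{[m]}\Sigma B^{[m]\T}]\to0$. The columns of $C$ lie in
the range of $\Sigma$, because $v$ does almost surely. So do the columns of $T$,
because $Y\preceq\Sigma$. Therefore $\E\|B^{[m]}(C-T)\|_{\rm F}^2\to0$. The
Cauchy--Schwarz inequality in Eq.~\eqref{s:difference} now gives $C=T$.

It follows that
\begin{equation}
 \Cov(v-Tx)=\Sigma-2TT^{\T}+T\Cov(x)T^{\T}
 \preceq\Sigma-Y\preceq\Sigma-H=\theta(I-\Sigma).
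\end{equation}
By Eq.~\eqref{s:variance}, the readout $\hat f_O=o_0+o^{\T}Tx$ satisfies
Eq.~\eqref{eq:observable}.

If $\lambda=\delta/(S+\delta)$, then $\theta=\delta/S$. For every task $y$ and
observable $O$,
\[
 \|y-\hat f_O\|\le\|y-f_O\|+\sqrt\delta\,\big[S^{-1}\E\Var_\rho(O)\big]^{1/2}
 \le\sqrt{1+\delta}\,\big[\|y-f_O\|^2+S^{-1}\E\Var_\rho(O)\big]^{1/2}.
\]
Taking the infimum over $O$ proves Eq.~\eqref{eq:match}.

\subsection{Minimality and stability}

Let $x'$ be any collection of fewer than $r$ features. The functions $o\cdot v$,
with $o$ in the span of the eigenvectors of $\Sigma$ above $\lambda$, form an
$r$-dimensional space of centered functions. Some nonzero $y=o\cdot v$ in this
space is orthogonal to all the features, so $\mathcal E_{x'}(y)=\|y\|^2$. For
this $o$,
\[
 o^{\T}(I-\Sigma)o<\frac{1-\lambda}{\lambda}\,o^{\T}\Sigma o
 =\frac S\delta\,\|y\|^2.
\]
Use the observable $s\sum_\alpha o_\alpha O_\alpha$ with $s=\delta/(1+\delta)$ in
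Eq.~\eqref{eq:quantum-error}. This gives
\[
 \mathcal E_S(y)<\Big[(1-s)^2+\frac{s^2}\delta\Big]\|y\|^2
 =\frac{\mathcal E_{x'}(y)}{1+\delta},
\]
so $x'$ violates Eq.~\eqref{eq:match}. Part (ii) is proved.

Every $\lambda\in(0,1)$ arises from $S=1$ and $\delta=\theta$. Minimality
therefore forces $\Cov(x)$ to be nonsingular. Since
$\E[A^{[m]}\Cov(x)A^{[m]\T}]=\Cov(x-x^{(m)})\to0$, we obtain
$\E[A^{[m]}A^{[m]\T}]\to0$. This matrix is the $m$th iterate of the positive map
$Z\mapsto\E[AZA^{\T}]$ applied to $I_r$. Once it is at most $I_r/2$, positivity
makes it decay exponentially. Solutions with initial conditions differing by
$\xi$ differ by $A^{[m]}\xi$ after $m$ steps. This completes the proof of
Theorem~\ref{thm:main}.

\section{Counting the resolvable tasks}\label{s:size}

Let $r=r(\lambda)$, and assume $r\ge1$. All three upper bounds come from
comparison with one classical Markov kernel. The operators
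$\Pi(\bu)=\bar\rho^{-1/2}\rho(\bu)\bar\rho^{-1/2}$ average to the identity and
form the pretty good measurement~\cite{HW}. Given $\bu$, its outcome $\bu'$ has
the density
\begin{equation}
 w(\bu,\bu')=\Tr[\rho(\bu)\Pi(\bu')]
\end{equation}
with respect to the iid law. This function is symmetric and nonnegative, and it
has mean one in each argument. Its integral operator $\W$ has finite rank, fixes
the constants, and satisfies
\begin{equation}
 \langle g,\W g\rangle=\|\bar\rho^{-1/4}X_g\bar\rho^{-1/4}\|_{\rm F}^2,
 \qquad X_g=\E[g\rho].
 \label{s:form}
\end{equation}

\begin{smlemma}[Comparison kernel]\label{s:pgm}
\upshape The operator $\W$ has orthonormal centered eigenfunctions
$\phi_1,\ldots,\phi_r$ with eigenvalues $w_j>\lambda$. Moreover,
$\Tr\W^2\le1+k_{\max}$.
\end{smlemma}

\begin{smproof}
For centered $g$, put $o=\E[gv]$ and $O=\sum_\alpha o_\alpha O_\alpha$. Then
$|o|^2=\Tr OX_g$. Also
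$\|\bar\rho^{1/4}O\bar\rho^{1/4}\|_{\rm F}^2\le\Tr\bar\rho O^2=|o|^2$. The
Cauchy--Schwarz inequality and Eq.~\eqref{s:form} give
$|\E[gv]|^2\le\langle g,\W g\rangle$. The left side is the quadratic form of the
normalized kernel, so the first claim follows from the min--max principle.

The operator $\W$ is the product of $g\mapsto X_g$ and
$X\mapsto\Tr[\Pi(\cdot)X]$. The product in the other order is the map
$\Phi(X)=\E\{\Tr[\Pi(\bu)X]\,\rho(\bu)\}$ on matrices. With $\bu,\bu'$
independent,
\[
 \Tr\W^2=\Tr\Phi^2\le\Tr\Phi^*\Phi
 =\E\big\{\Tr[\Pi(\bu)\Pi(\bu')]\,\Tr[\rho(\bu)\rho(\bu')]\big\}.
\]
The first factor is nonnegative, with mean $\Tr I\le D$. The second is at most
$(1+k_{\max})/D$.
\end{smproof}

\subsection{Bounded kernels and the OTOC criterion}

The constant function contributes $1$ to $\Tr\W^2$. Hence
$r\lambda^2\le k_{\max}$, which is Eq.~\eqref{eq:kernel-bound}. In the restart
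example with restart state $\rho_*$, the triangle inequality gives
$\|\rho_t\|_{\rm F}\le(1-\gamma)\|\rho_{t-1}\|_{\rm F}+\gamma\|\rho_*\|_{\rm F}$.
So $\|\rho(\bu)\|_{\rm F}^2\le\|\rho_*\|_{\rm F}^2=2/D$ and $k_{\max}\le1$.

For the standard protocol, work on the full space. Purity of $\sigma(u)$ gives
$\Tr Q_t^2/(2D)=1+2k_{t-1}$. Averaging over the identity and the three Pauli
operators of the input qubit,
\[
 \frac14\sum_{P}P\,UQ_tU^\dagger P=I_2\otimes(D\rho_t-I).
\]
This average is an orthogonal projection for the trace inner product. Pairing it
with $UQ_tU^\dagger$ and dividing by $2D$ therefore gives $k_t$ on the right. On
the left it gives $(1+3F_t)(1+2k_{t-1})/4$. This proves Eq.~\eqref{eq:otoc}. If
$F_t\le F<1/3$, then $k_{\max}\le(1+3F)(1+2k_{\max})/4$. Since $k_{\max}$ is
finite, we can solve for it, and Eq.~\eqref{eq:otoc-bound} follows.

\subsection{Bounded information}

We use the isotropy of the spectral embedding, as in Ref.~\cite{LOT}. Put
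$\phi=(\phi_1,\ldots,\phi_r)$, and abbreviate $\phi=\phi(\bu)$,
$\phi'=\phi(\bu')$. Draw $\bu$ from the law $\nu$ with density $|\phi|^2/r$, and
let $\bu'$ be the outcome of the measurement $\Pi$. For $a=\lambda/2$, consider
the symmetric event
\[
 \mathcal A=\{\phi\cdot\phi'>a|\phi||\phi'|\}.
\]
Below, $\E$ averages over two independent iid histories. The inequality
$2|\phi||\phi'|\le|\phi|^2+|\phi'|^2$ and the symmetry of $w$ give
\[
 r\lambda\le\E[w\,\phi\cdot\phi']
 \le a\,\E[w|\phi||\phi'|]+\E[w|\phi||\phi'|1_{\mathcal A}]
 \le ar+\E[w|\phi|^21_{\mathcal A}].
\]
Thus $\mathcal A$ has probability at least $\lambda/2$ in the experiment.

For every unit vector $e$, the mean of $(e\cdot\phi)^2/|\phi|^2$ under $\nu$ is
$1/r$. By Markov's inequality, $\mathcal A$ has probability at most $1/(ra^2)$
under the product of the two marginals. If $ra^2\le1$, Eq.~\eqref{eq:info-bound}
is immediate. Otherwise, data processing to the indicator of $\mathcal A$ gives
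\[
 \chi\ge I(\bu;\bu')\ge\frac\lambda2\log_2(ra^2)-1,
\]
which rearranges to Eq.~\eqref{eq:info-bound}.

\subsection{Arbitrary dynamics in the standard protocol}

Since $\mu$ is not a point mass, $\bar\sigma=\E\sigma(u)$ is invertible. Let
$\W_1$ be the operator on $L^2(\mu)$ with kernel
\[
 w_1(u,u')=\Tr[\bar\sigma^{-1/2}\sigma(u)\bar\sigma^{-1/2}\sigma(u')].
\]
Its range is $\mathcal P$. Let $\beta>0$ be its largest eigenvalue on centered
functions. Choose an orthonormal basis $e_0=1,e_1,\ldots$ of $\mathcal P$, and put
\[
 M=\operatorname*{ess\,sup}_u\sum_{i\ge1}e_i(u)^2,\qquad
 \ell=\tfrac12\ln\frac{\lambda_{\max}(\bar\sigma)}{\lambda_{\min}(\bar\sigma)}.
\]
Note that $1\le M<\infty$.

Suppose that $\beta=1$, with unit eigenfunction $e$. Then
$\E[w_1(u,u')(e(u)-e(u'))^2]=0$. So $w_1$ vanishes almost everywhere between some
set $J$ with $0<\mu(J)<1$ and its complement. The measurement operator
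$\E[1_J\bar\sigma^{-1/2}\sigma\bar\sigma^{-1/2}]$ then distinguishes the two sets
perfectly, and their states are orthogonal. The only orthogonal pair is
$\sigma(0),\sigma(1)$, which contradicts the hypothesis. Hence $\beta<1$. For
uniform inputs, with $\bar h=\pi/4$,
\[
 w_1=1+\frac{(h-\bar h)(h'-\bar h)}{1-\bar h^2}+\frac{zz'}{\sqrt{1-\bar h^2}}.
\]
The centered eigenvalues are $(2/3-\bar h^2)/(1-\bar h^2)\approx0.13$ and
$\beta=1/(3\sqrt{1-\bar h^2})$. Also $M=3+\bar h^2/(2/3-\bar h^2)<16$.

Let $P_d$ project onto the closed span of the products
$\prod_te_{\alpha_t}(u_t)$ with at most $d$ nonconstant factors. The next lemma
says that every resolvable task overlaps with this space, in the spirit of
Ref.~\cite{Chen}. The one after it limits the number of such tasks.

\begin{smlemma}[Decay with degree]\label{s:degree}
\upshape $\W\preceq P_d+\beta^{d+1}I$.
\end{smlemma}

\begin{smproof}
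We use the monotonicity theorem of Petz~\cite{Petz}. For a channel $\Lambda$, a
state $\omega$ with $\omega$ and $\Lambda(\omega)$ invertible, and Hermitian $X$,
\[
 \|\Lambda(\omega)^{-1/4}\Lambda(X)\Lambda(\omega)^{-1/4}\|_{\rm F}
 \le\|\omega^{-1/4}X\omega^{-1/4}\|_{\rm F}.
\]
Let $g$ depend only on the last $m$ inputs. Take $\Lambda$ to be $m$ steps of the
protocol, acting on $m$ input qubits and the reservoir. Take
$\omega=\bar\sigma^{\otimes m}\otimes\bar\rho$ and
$X=\E[g\bigotimes_t\sigma(u_t)]\otimes\bar\rho$. Then $\Lambda(\omega)=\bar\rho$
and $\Lambda(X)=X_g$. By Eq.~\eqref{s:form},
\[
 \langle g,\W g\rangle\le\langle g,\W_1^{\otimes m}g\rangle
 \le\|P_dg\|^2+\beta^{d+1}\|g\|^2.
\]
Such functions $g$ are dense.
\end{smproof}

\begin{smlemma}[Low-degree weight]\label{s:level}
\upshape $\Tr(P_d\W^2)\le4(MN)^d$.
\end{smlemma}

\begin{smproof}
This is the level-$d$ argument~\cite{ODonnell}, applied to the densities $w$. Fix
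$q\ge2$. For real random variables with $\E[\xi'\mid\xi]=0$, one
has~\cite{Rio}
\[
 \|\xi+\xi'\|_q^2\le\|\xi\|_q^2+(q-1)\|\xi'\|_q^2.
\]
Write a finite combination of products as $g=g_0+\sum_{i\ge1}e_i(u)g_i$, where
$u$ is one input and the $g_i$ depend on the others. Since
$|\sum_{i\ge1}e_ig_i|^2\le M\sum_{i\ge1}g_i^2$, we obtain
\[
 \|g\|_q^2\le\|g_0\|_q^2+(q-1)M\sum_{i\ge1}\|g_i\|_q^2.
\]
Induction on the number of inputs, followed by Fatou's lemma, gives
$\|g\|_q^2\le[(q-1)M]^d\|g\|^2$ on the range of $P_d$.

Now let $\omega=w(\cdot,\bu')$ and $1/q+1/q'=1$. H\"older's inequality gives
$\|P_d\omega\|^2\le\|P_d\omega\|_q\|\omega\|_{q'}$. Since $\|\omega\|_1=1$, it
also gives $\|\omega\|_{q'}\le\|\omega\|^{2/q}$. Hence
\[
 \|P_d\omega\|^2\le[(q-1)M]^d\,(\|\omega\|^2)^{2/q}.
\]
Average over $\bu'$. By Jensen's inequality and Lemma~\ref{s:pgm},
$\Tr(P_d\W^2)\le[(q-1)M]^d(1+k_{\max})^{2/q}$. Finally $1+k_{\max}\le2^{N-1}$,
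and we choose $q=N+1$.
\end{smproof}

For the $d$ in Eq.~\eqref{eq:universal}, $\beta^{d+1}\le\lambda/2$.
Lemma~\ref{s:degree} then gives $\|P_d\phi_j\|^2\ge w_j-\lambda/2>\lambda/2$.
Thus
\[
 \frac{r\lambda^3}2\le\sum_{j=1}^rw_j^2\|P_d\phi_j\|^2
 \le\Tr(P_d\W^2)\le4(MN)^d,
\]
which proves Eq.~\eqref{eq:universal}.

\subsection{The shift register}

If $U$ permutes the qubits cyclically, then
$\rho(\bu)=\sigma(u_0)\otimes\cdots\otimes\sigma(u_{2-N})$. For centered $g$, the
quadratic form of the normalized kernel is
\begin{equation}
 |\E[gv]|^2=\max_O\{2\Tr OX_g-\Tr\bar\rho O^2\}
 =\sum_{a,b}\frac{2|(X_g)_{ab}|^2}{p_a+p_b},
 \label{s:sld}
\end{equation}
in an eigenbasis of $\bar\rho$ with eigenvalues $p_a$. The maximizer $O_g$ solves
$\bar\rho O_g+O_g\bar\rho=2X_g$, and the associated bilinear form is
$\Tr O_gX_{g'}$.

Let $e$ be a centered unit eigenfunction of $\W_1$ with eigenvalue $\beta$, and
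put $X_1=\E[e\sigma]$. For a set $J$ of $j$ stored times, let
$g_J=\prod_{t\in J}e(u_t)$. These functions are orthonormal. The matrix
$X_{g_J}$ is the product of $X_1$ on the qubits in $J$ and $\bar\sigma$ on the
others. Hence $O_{g_J}$ acts only on $J$. Since $\Tr X_1=0$, the bilinear form
vanishes between distinct sets of size $j$.

To evaluate the diagonal, use
$2/(p_a+p_b)=(p_ap_b)^{-1/2}\operatorname{sech}[\frac12\ln(p_a/p_b)]$. Let $s_1$,
$s_2$ be the eigenvalues of $\bar\sigma$. The numbers
$|(X_1)_{ab}|^2/(\beta\sqrt{s_as_b})$ form a symmetric probability law on pairs
$(a,b)$. Under it, $\xi=\frac12\ln(s_a/s_b)$ is centered and $|\xi|\le\ell$. With
independent copies $\xi_i$, Eq.~\eqref{s:sld} becomes
\[
 |\E[g_Jv]|^2=\beta^j\,\E\operatorname{sech}(\xi_1+\cdots+\xi_j)
 \ge\beta^je^{-\E|\xi_1+\cdots+\xi_j|}\ge\beta^je^{-\ell\sqrt j}.
\]
The min--max principle gives $r(\lambda)\ge\binom{N-1}j$ whenever the right side
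exceeds $\lambda$. This completes the proof of Theorem~\ref{thm:size}.

\section{Learning a recursion from queries}\label{s:learn}

Write $f=f_L$. Then $f\in\mathcal P^{\otimes L}$ and $\|f\|\le1$. Up to
relabeling time, $f$ is the conditional expectation of $f_O$ given the last $L$
inputs. Apply Theorem~\ref{thm:main} with $\theta=\epsilon^2$, and let $g$ be the
same conditional expectation of $\hat f_O$. Then $\|f-g\|\le\epsilon$. By
Eq.~\eqref{s:x}, $g$ is the output of the recursion started from zero. Viewed as
a matrix between the first $t$ inputs and the remaining ones, it therefore has
rank at most $r+1$ for every $t$. The algorithm does not need to know $g$.

\subsection{Algorithm}

Set
\[
 \eta=\frac{\epsilon^2}{3(r+1)L},\qquad
 n=\left\lceil\frac{(L+1)p^2}{\zeta\eta^4}\right\rceil.
\]
After step $t$ we hold at most $1/\eta$ orthonormal functions of
$u_1,\ldots,u_t$. Initially we hold the constant function. At step
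$t=1,\ldots,L$, multiply the held functions by the basis of $\mathcal P$,
evaluated at $u_t$. This gives at most $p/\eta$ orthonormal candidates $\psi_a$.
Define
\[
 G_{ab}=\E[\psi_a(\boldsymbol s)\psi_b(\boldsymbol s')
 f(\boldsymbol s,\boldsymbol y)f(\boldsymbol s',\boldsymbol y)],
\]
where $\boldsymbol s,\boldsymbol s'$ are independent prefixes of length $t$ and
$\boldsymbol y$ is a shared suffix. Then $G\succeq0$ and $\Tr G\le\|f\|^2\le1$.

Estimate $G$ from $n$ fresh pairs of queries, replacing each value of $f$ by the
measured outcome, and symmetrize the estimate $\hat G$. Keep the combinations of
candidates given by eigenvectors of $\hat G$ with eigenvalue above $2\eta$, and
discard the others. Abort if more than $1/\eta$ are kept. After step $L$,
estimate the coefficient of $f$ on each held function from $n$ fresh queries, and
output the resulting combination $\hat f$.

The held functions at step $t$ are linear in those at step $t-1$, with
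coefficients in $\mathcal P$. So $\hat f$ is the output of a linear recursion of
dimension at most $1/\eta$, and all costs are polynomial.

\subsection{Error analysis}

Each sampled entry of $G$ is unbiased, with second moment at most
$\E\psi_a^2\,\E\psi_b^2=1$. By Markov's inequality,
$\|\hat G-G\|_{\rm F}\le\eta$ fails at a given step with probability at most
$p^2/(n\eta^4)$. Suppose that it holds at every step. Each kept direction then
has weight above $\eta$ in $G$, so the algorithm never aborts. On the discarded
directions, $G$ is at most $3\eta$.

Let $\Delta_t$ project onto the functions discarded at step $t$, tensored with
$\mathcal P^{\otimes(L-t)}$. These projectors are mutually orthogonal. Their sum
$\Delta$ projects onto the complement of the final held space in
$\mathcal P^{\otimes L}$. Across the cut after input $t$, the matrix $\Delta_tf$
has operator norm at most $\sqrt{3\eta}$, and $\Delta_tg$ has rank at most $r+1$.
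Duality between the operator and trace norms gives
\[
 |\langle\Delta g,\Delta f\rangle|
 \le\sum_{t=1}^L\sqrt{3\eta(r+1)}\,\|\Delta_tg\|
 \le\sqrt{3\eta(r+1)L}\,\|\Delta g\|=\epsilon\|\Delta g\|.
\]
Put $a=\|\Delta f\|$. Then $\|\Delta g\|\le a+\epsilon$, and
\[
 a^2=\langle f-g,\Delta f\rangle+\langle\Delta g,\Delta f\rangle
 \le\epsilon a+\epsilon(a+\epsilon).
\]
Hence $a\le(1+\sqrt2)\epsilon$.

The final coefficients have total mean squared error at most $1/(n\eta)$. This
error exceeds $\epsilon^2$ with probability at most
$1/(n\eta\epsilon^2)\le1/(n\eta^4)$. Altogether, with probability at least
$1-\zeta$,
\[
 \|\hat f-f\|^2\le[(1+\sqrt2)^2+1]\,\epsilon^2<9\epsilon^2.
\]
This proves Theorem~\ref{thm:learn}.

\section{Correlated inputs}\label{s:correlated}

Take one flag qubit and an $m$-qubit register, with five input symbols. The first
resets the system to $|+\rangle\langle+|\otimes I/2^m$. The second does nothing,
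and the third shifts the register cyclically. The last two apply $X$ or $Z$ to
the first register qubit, controlled on the flag. After a reset, the state is
always a unitary conjugate of the reset state. For any iid law that gives the
reset positive probability, $k_{\max}=1$ and $r(\lambda)\le\lambda^{-2}$,
independently of $m$.

For $a\in\{0,1\}^m$, a word of $m$ gate-or-idle symbols alternating with shifts
applies the controlled Pauli string $X^a$. Another such word applies the
controlled string $Z^b$. Draw $a$ and $b$ uniformly, reset the system, and apply
the words for $X^a,Z^b,X^a,Z^b$ in turn. Since
$Z^bX^aZ^bX^a=(-1)^{a\cdot b}I$, the expectation of $X$ on the flag is
$(-1)^{a\cdot b}$.

Consider any recursion of dimension $r$, possibly time dependent, with a fixed
initial state and an affine readout. In homogeneous coordinates, its output on
these inputs is a product of four factors that depend alternately on $a$ and on
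$b$. There are three intermediate indices, each with $r+1$ values. As a matrix in
$(a,b)$, the output therefore has rank at most $(r+1)^3$. All $2^m$ singular
values of the matrix $(-1)^{a\cdot b}$ are equal. By the Eckart--Young theorem,
the mean squared error is at least $1-(r+1)^3/2^m$. An error of at most $1/2$
requires
\begin{equation}
 r+1\ge2^{(m-1)/3}.
\end{equation}
The same reservoir thus has bounded classical dimension on independent inputs and
needs exponential dimension on these correlated ones.

\end{document}
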